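\documentclass{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amssymb,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\MIP}{MIP}
\DeclareMathOperator{\NAND}{NAND}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\square$}

\title{Power-Saving Error Bounds for Prediction under the Circuit Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on the circuit prior of Wyeth and Sturtivant \cite{WS}, we study how well the smallest consistent circuit predicts a string of length $n$. Their main theorem allows $N$ errors when the string comes from a circuit with $N$ gates. We lower this to a smaller power of $N$. For $0<\alpha\le 3/2$, almost every NAND circuit with $\lg n$ inputs and $n^\alpha$ gates is equivalent to one with at most $n^{\Psi(\alpha)+o(1)}$ gates, where $\Psi(\alpha)<\alpha$ is explicit. With ties settled by a fixed vote, the predictor gets all but $n^{0.893}$ bits right with probability tending to 1, under every $\nu$-stable family of priors. Its fraction of mistakes still vanishes at $n^{9/8}$ gates, whereas the standard Bayesian and halving bounds become vacuous near $n/\lg n$ gates. We also show that a string of complexity $s$ produces at most $2^{s+1}+\lg^4 n$ ties, and that about $2^{s/2}$ can occur for $s\le 2\lg n-4$.
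\end{abstract}

\section{Introduction}

Wyeth and Sturtivant \cite{WS} developed a version of Solomonoff induction in which a string $x$ of length $n$ is the truth table of a random circuit. A size is drawn from a distribution $\nu$, and then a circuit of that size is drawn uniformly. Their minimum index complexity predictor (MIP) guesses each bit using the smallest circuits that fit the earlier bits. They prove that it makes at most $N$ errors with probability at least $\sum_{g\le N}\nu(g)$. This count leaves out ties, where two smallest circuits disagree. With ties counted, they prove that almost all predictions are correct if $\nu$ is independent of $n$. They suggest that it should suffice for the size to be $o(n)$ with probability tending to 1, a condition they call $\nu$-stability.

That error bound, like the general bounds reviewed in section \ref{Background}, charges for every gate of the generating circuit. We show that a random circuit has far fewer gates that matter. A NAND gate need not consult its second predecessor when the first is 0, and under this rule most gates are consulted on none of the $n$ indices. Section \ref{Defs} fixes the model, and sections \ref{Values} and \ref{Pruning} prove this compression result.

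In section \ref{Bounds} we deduce the main theorem, which improves the error bound by a power of $N$. One instance replaces $N$ by $N^{4/5}n^{0.093}$. Once ties are settled by a vote, we also obtain the suggested extension to all $\nu$-stable families, with a polynomial rate, and to circuits with more gates than the string has bits.

Finally, section \ref{Ties} treats the stricter convention in which every tie is a failure. We prove that almost all predictions are then correct for sizes up to $\lg n-\omega(1)$, and that no argument using only the complexity of $x$ can reach $2\lg n$. We do not settle this stricter question for all $\nu$-stable priors.

\section{Background}\label{Background}

\subsection{Mistake bounds}

The standard way to predict a deterministic sequence is a weighted vote among the surviving hypotheses. It makes at most $\lg(1/w)$ mistakes when the truth has weight $w$. This halving argument goes back to Barzdin and Freivalds \cite{BF}; see also \cite{Littlestone} and \cite[section 2]{Hutter}. Predicting from a single simplest hypothesis can be exponentially worse \cite{Hutter,PH}.

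For circuits with $N\ge\lg n$ gates, the halving bound has order $N\lg N$. It gives nothing once $N$ is a large multiple of $n/\lg n$. No bound valid for every circuit can help there, since by Lupanov's theorem every string has a circuit with $O(n/\lg n)$ gates \cite{Lupanov}. For general $\nu$-stable families, the best earlier guarantee we know is thus $O(n/\lg n)$ errors, not counting ties.

\subsection{Random formulas and circuits}

Random and/or formulas favor simple functions \cite{LS,DGGM}. Those results concern trees, and let the size tend to infinity before the number of variables. Ensembles of feedforward circuits have been studied by methods of statistical physics \cite{MDMM,MLS}.

The closest result we know is due to Janson \cite{Janson}. If $g$ gates are added one at a time, each choosing two uniform predecessors, then only about $\sqrt g$ gates are connected to the last one. That model favors circuits with many topological orders, so it differs from the circuit prior. Our argument uses the values of the gates, and also removes gates that are connected to the output.

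Several of our tools are classical. We order the gates by Kahn's queue algorithm \cite{Kahn}, and the resulting description resembles the encoding of acyclic automata by parking functions \cite{Priez}. Short-circuit evaluation, and the golden ratio as its critical probability, are familiar from Pearl's analysis of game trees \cite{Pearl}. Section \ref{Ties} uses standard gate elimination and certificate arguments.

\section{Definitions}\label{Defs}

Let $n=2^m$ with $m\ge4$, and let $\mathbb B=\{0,1\}$. We identify an index $k\in\{0,\dots,n-1\}$ with its $m$ binary digits. A circuit is a directed acyclic graph with $m$ named inputs, some NAND gates, and one vertex chosen as output. There are no constant inputs, and the size is the number of gates. Following the appendix of \cite{WS}, the two predecessors of a gate are unordered and may coincide, and circuits are identified up to isomorphisms that fix the inputs and preserve the output. We write $C_g$ for the set of circuits of size $g$, and $\pi(c)\in\mathbb B^n$ for the truth table of $c$.

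The circuit prior $\mu$ with size distribution $\nu$ is the law of $\pi(c)$, where $g\sim\nu$ and $c$ is uniform in $C_g$. A family $\mu_n$ is \emph{$\nu$-stable} if $\sum_{g\le g_n}\nu_n(g)\to1$ for some $g_n=o(n)$.

The index complexity $I$ of a string or prefix is the least size of a circuit that agrees with it. Put $L_s=\{x\in\mathbb B^n:I(x)\le s\}$. Padding a circuit to $s$ gates and listing its wires and output gives
\begin{equation}\label{count}
|L_s|\le(s+m)^{2s+1}.
\end{equation}

Let $\varphi=(1+\sqrt5)/2$ and $\sigma=1/\varphi$, so that $\sigma=1/(1+\sigma)$. Our exponent is
\[
\Psi(\alpha)=\min_{2/3\le z\le1}\Big(\alpha z+(1-z)\log_\varphi\frac1z\Big),\qquad 0<\alpha\le\tfrac32 .
\]
At $z=1$ the expression has value $\alpha$ and derivative $\alpha>0$, so $\Psi(\alpha)<\alpha$. Using $\ln(1/z)\ge1-z$ for a lower bound and $z=4/5$ for an upper bound, we get
\begin{equation}\label{psi}
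0.81\,\alpha<\alpha-\frac{\ln\varphi}{4}\alpha^2\le\Psi(\alpha)\le0.8\,\alpha+0.0928 .
\end{equation}

\section{Effectiveness of Prediction under the Circuit Prior}

\subsection{The MIP and its ties}

Having seen $x_{<k}$, the MIP returns the set $\MIP(x_{<k})$ of bits $a$ that minimize $I(x_{<k}a)$. Equivalently, it returns the values at $k$ of the smallest circuits that agree with $x_{<k}$. Index $k$ is an \emph{error} if this set omits $x_k$, and a \emph{tie} if it contains both bits. (Ties are the uncertain indices of \cite{WS}.) As observed in \cite{WS}, the complexity of the prefix increases at each error, so there are at most $I(x)$ errors.

We settle ties by the classical weighted vote. List $\mathbb B^n$ in order of nondecreasing $I$, and give the $i$th string weight $1/(i(i+1))$. At a tie, the \emph{voting MIP} chooses a bit $a$ for which the extensions of $x_{<k}a$ have the largest total weight. Elsewhere it follows the MIP. This rule is computable and does not depend on $\nu$. A \emph{mistake} is any index at which it names the wrong bit.

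Each mistake at a tie removes at least half the weight of the surviving strings. The total weight is at most 1, and $x$ always survives. So for $s\ge1$ and $x\in L_s$, the number of mistakes is at most
\begin{equation}\label{vote}
s+2\lg(|L_s|+1)=O\big(s\lg(s+m)\big),
\end{equation}
by \eqref{count}. Our task is therefore to bound $I(x)$ for a typical $x\sim\mu$.

\subsection{Values in a random circuit}\label{Values}

A \emph{labelled} circuit of size $h$ has its gates named $1,\dots,h$, in any order. Let $P_h$ be the uniform distribution on labelled circuits of size $h$. The next lemma, proved in section \ref{Labels}, lets us work with them.

\begin{lemma}\label{transfer}
For every $E\subseteq\mathbb B^n$, the fraction of $c\in C_g$ with $\pi(c)\in E$ is at most $e^{12}\max_{h\le g}P_h(\pi(c)\in E)$.
\end{lemma}

A \emph{sorted} circuit has its vertices in positions $1,\dots,m+g$, with the inputs first in their fixed order. Gate $j$ has predecessors $r_j\le t_j<j$, and the sequence $(t_j)$ is nondecreasing. We write $v$ for the position of the output, and $a_u=|\{j:t_j=u\}|$.

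\begin{lemma}\label{sorted}
A circuit drawn from $P_g$ can be given random positions so that it becomes a sorted circuit, each sorted circuit having probability proportional to $\prod_u1/a_u!$. In particular, given $(t_j)$ and $v$, the $r_j$ are independent and uniform on $\{1,\dots,t_j\}$.
\end{lemma}

Proof: Place the inputs. At step $u=1,2,\dots$, append in uniformly random order all unplaced gates whose predecessors both have positions at most $u$. While gates remain, position $u$ is filled before step $u$. Otherwise, by acyclicity, some unplaced gate would have both predecessors among the first $u-1$ positions, and it would already have been appended. A gate $j$ appended at step $u$ has $t_j=u<j$, so the result is sorted.

A given sorted circuit arises from $g!$ assignments of names to its gate positions. For each, the procedure chooses the required orders with probability $\prod_u1/a_u!$. \qed

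We compare this law with a \emph{Poisson process}. For $u=1,\dots,m+g-1$ independently, draw $a_u$ from the Poisson distribution with mean 1, and append $a_u$ pairs $(r,u)$, with the $r$ independent and uniform on $\{1,\dots,u\}$. The resulting list need not describe a circuit. The following is proved in section \ref{Comparison}.

\begin{lemma}\label{poisson}
The list $(r_j,t_j)_j$ of any sorted circuit of size $g\ge1$ is at most $\exp\big(O((m+\sqrt g)\ln(m+g))\big)$ times as likely under the law of lemma \ref{sorted} as under the Poisson process.
\end{lemma}

For a given index $k$, let $X_u$ be the value of vertex $u$, and put $q_u=(X_1+\dots+X_u)/u$. We now show that $q_u$ settles near $\sigma$ for all indices at once.

\begin{lemma}\label{density}
Fix $p\in(\sigma,1)$. Let $N$ be sufficiently large in terms of $p$, and suppose $m\le\sqrt N$ and $g\le N$. With probability at least $1-e^{-\sqrt N}$ under the law of lemma \ref{sorted}, we have $q_j\le p$ for every index $k$ and every position $j$ with $N^{0.81}\le j<m+g$.
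\end{lemma}

Proof: We may assume $g\ge1$. Put $\Delta=N^{4/5}$, fix $k$, and run the Poisson process. Interpret the pairs as gates for as long as each position $u$ is filled before step $u$. From the first $u$ where this fails, set all further values $X_u$ to 0. Then $X_1,\dots,X_u$ are determined before step $u$.

Let $\zeta_u$ count the pairs $(r,u)$ drawn at step $u$ with $X_r=X_u=1$. Given the past, it is Poisson with mean $X_uq_u\le1$. Consider the martingales
\[
\sum_{u\le i}(a_u-1)\qquad\text{and}\qquad\sum_{u\le i}(\zeta_u-X_uq_u).
\]
A centered Poisson variable $Y$ with parameter at most 1 satisfies $\E e^{\theta Y}\le e^{\theta^2}$ for $|\theta|\le1$. Since $i\le2N$, taking $\theta=\pm\Delta/(4N)$ shows that each sum exceeds $\Delta$ in absolute value with probability at most $2e^{-N^{3/5}/8}$. Take a union bound over both sums, all $i$, and all $n\le2^{\sqrt N}$ indices, and apply lemma \ref{poisson}. These steps cost a factor $\exp(O(\sqrt N\ln N))$. So in a random sorted circuit, with probability at least $1-e^{-\sqrt N}$, all the sums lie in $[-\Delta,\Delta]$. Assume this from now on.

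The gates with $t_j\le i$ occupy positions $m+1,\dots,m+\sum_{u\le i}a_u$, and exactly $\sum_{u\le i}\zeta_u$ of them have value 0. This set of positions differs from $\{1,\dots,i\}$ in at most $2m+\Delta\le3\Delta$ places. The first $i$ positions contain $i-\sum_{u\le i}X_u$ zeros. Hence
\begin{equation}\label{balance}
\Big|\,i-\sum_{u\le i}X_u(1+q_u)\Big|\le4\Delta\qquad(1\le i<m+g).
\end{equation}

Let $\eta=(p-\sigma)/6<1/4$. For $8\Delta/\eta^2\le j<m+g$, put $i=\lfloor(1-\eta)j\rfloor$ and $\rho=(j-i)/j\in[\eta,2\eta]$. For $i<u\le j$ we have $|q_u-q_i|\le(u-i)/u\le\rho$. Subtracting \eqref{balance} at $i$ from \eqref{balance} at $j$ gives
\[
\big|(j-i)-(1+q_i)(jq_j-iq_i)\big|\le8\Delta+\rho(j-i).
\]
After division by $j(1+q_i)$ this yields
\[
|q_j-T(q_i)|\le\frac{8\Delta}{j}+\rho^2\le5\eta^2,\qquad\text{where } T(y)=(1-\rho)y+\frac{\rho}{1+y}.
\]
The map $T$ fixes $\sigma$, and $0\le T'\le1-\eta$ on $[0,1]$. Therefore
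\[
|q_j-\sigma|\le(1-\eta)|q_i-\sigma|+5\eta^2 .
\]
Choose a constant $J$ with $(1-\eta)^J\le\eta$. Since $i\ge j/2$ and $N^{0.81}/\Delta\to\infty$, we may apply this inequality $J$ times starting from any $j\ge N^{0.81}$. We obtain $|q_j-\sigma|\le\eta+5\eta=p-\sigma$. \qed

\subsection{Pruning}\label{Pruning}

Fix a sorted circuit computing $x$, and an integer $b\ge m$. Call a vertex \emph{low} if its position is at most $b$, and \emph{high} otherwise. A \emph{path} visits only high vertices, and moves from $j$ by an $r$-step to $r_j$ or by a $t$-step to $t_j$. The two kinds of step are distinguished even if $r_j=t_j$, and a path may have no steps. Its \emph{cost} is its number of $t$-steps.

A path is \emph{active at $k$} if $X_{r_j}=1$ on index $k$ for every vertex $j$ that it leaves by a $t$-step. Let $R$ be the set of endpoints of paths that start at $v$ and are active at some index.

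\begin{lemma}\label{prune}
$I(x)\le b+|R|$.
\end{lemma}

Proof: Keep the low vertices and $R$. If $j\in R$, then $r_j$ is kept. If $t_j$ is not kept, rewire $j$ to read $r_j$ twice. Low vertices keep their values.

Fix $k$. We show by induction on $j$ that if $j$ ends a path from $v$ active at $k$, then its value at $k$ is unchanged. The vertex $r_j$ is low or ends such a path, so its value is unchanged. If that value is 0, gate $j$ has value 1 in both circuits. If it is 1, then $t_j$ is also low or ends such a path. In that case $j$ was not rewired, and both predecessors keep their values. The output is low or ends the path with no steps, so it keeps its value too. \qed

We will count paths with the following recurrence.

\begin{lemma}\label{recurrence}
Let $0<z<1$. Suppose the numbers $f_j\ge0$ vanish for $j\le b$ and satisfy
\[
f_j\le1+\frac1{t_j}\sum_{i\le t_j}f_i+zf_{t_j}\qquad(j>b),
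\]
where $1\le t_j<j$. Then $f_j\le(j/b)^{z/(1-z)}/(z(1-z))$.
\end{lemma}

Proof: Let $F_j=\max_{i\le j}f_i$, and let $\bar F_j$ be the mean of $F_1,\dots,F_j$. Both sequences are nondecreasing, so $(1-z)F_j\le1+\bar F_{j-1}$ for $j>b$. With $H_j=\bar F_j+1/z$, this gives
\[
H_j-H_{j-1}=\frac{F_j-\bar F_{j-1}}{j}\le\frac{z}{1-z}\cdot\frac{H_{j-1}}{j}.
\]
Since $H_b=1/z$ and $\sum_{b<i\le j}1/i\le\ln(j/b)$, we get $H_j\le(j/b)^{z/(1-z)}/z$. Finally $f_j\le H_{j-1}/(1-z)$. \qed

There are few paths of small cost, and a path of large cost is unlikely to be active at any index. Balancing these two facts gives our basic estimate.

\begin{lemma}\label{main}
Let $p,N,m,g$ be as in lemma \ref{density}. Let $p\le z<1$, and let $b\ge N^{0.81}$ be an integer. The fraction of $c\in C_g$ with $I(\pi(c))>2b$ is at most
\[
e^{12}\left(e^{-\sqrt N}+\frac{2\,n^{\log_{1/p}(1/z)}}{z(1-z)\,b}\Big(\frac{2N}{b}\Big)^{z/(1-z)}\right).
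\]
\end{lemma}

Proof: The bound does not depend on $g$. By lemmas \ref{transfer} and \ref{sorted}, it suffices to prove it without the factor $e^{12}$ for a random sorted circuit of any size at most $N$. Put
\[
B=\frac{(2N/b)^{z/(1-z)}}{z(1-z)},\qquad D=\log_{1/p}n .
\]
Condition on $(t_j)$ and $v$. Set $U_j=V_j^k=0$ for low $j$. For high $j$, set
\[
U_j=1+U_{r_j}+zU_{t_j},\qquad
V_j^k=1+V_{r_j}^k+\frac zp\,\mathbf 1[q_{t_j}\le p]\,X_{r_j}V_{t_j}^k ,
\]
where $X$ and $q$ are evaluated on index $k$.

The quantities $U_i,V_i^k,X_i,q_i$ with $i<j$ are determined by the wires of the gates before $j$. Given these wires, $r_j$ is uniform on $\{1,\dots,t_j\}$, so $X_{r_j}$ has conditional mean $q_{t_j}$. It follows that both $\E U_j$ and $\E V_j^k$ satisfy the recurrence of lemma \ref{recurrence}. Since $v\le2N$, we have $\E U_v\le B$ and $\E V_v^k\le B$. These bounds remain true after we remove the conditioning.

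Now $U_v$ is the sum of $z^{\rm cost}$ over all paths from $v$. On the event $G$ of lemma \ref{density}, $V_v^k$ is the sum of $(z/p)^{\rm cost}$ over the paths from $v$ that are active at $k$. Separate the paths of cost at most $D$ from the others. Since $z<1\le z/p$, on $G$ we have
\[
|R|\le z^{-D}U_v+(p/z)^D\sum_{k=0}^{n-1}V_v^k .
\]
As $np^D=1$, this gives $\E[\,|R|\mathbf 1_G]\le2z^{-D}B$. Also $z^{-D}=n^{\log_{1/p}(1/z)}$. By lemma \ref{prune}, $I(x)>2b$ implies $|R|>b$. Markov's inequality and lemma \ref{density} finish the proof. \qed

\subsection{Performance bounds}\label{Bounds}

\begin{theorem}\label{errors}
Let $0<\alpha\le3/2$ and $\beta>\Psi(\alpha)$. There is $\kappa>0$ such that, for all sufficiently large $n$ and every circuit prior $\mu$, the $\mu$-probability that $I(x)\le n^\beta$ is at least
\[
(1-n^{-\kappa})\sum_{g\le n^\alpha}\nu(g).
\]
On this event the MIP makes at most $n^\beta$ errors.
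\end{theorem}

Proof: Let $z\in[2/3,1)$ attain the minimum defining $\Psi(\alpha)$. Choose $p\in(\sigma,2/3)$ close to $\sigma$, and then $\gamma$, so that
\[
\Psi(\alpha)<\alpha z+(1-z)\log_{1/p}(1/z)<\gamma<\beta .
\]
Take $N=\lfloor n^\alpha\rfloor$ and $b=\lceil n^\gamma\rceil$. Then $b\ge N^{0.81}$ by \eqref{psi}. For large $n$ we also have $m\le\sqrt N$ and $2b\le n^\beta$. The second term in lemma \ref{main} is $O(n^{-2\kappa})$, where
\[
2\kappa=\frac{\gamma-\alpha z-(1-z)\log_{1/p}(1/z)}{1-z}>0 .
\]
So for each $g\le N$, at most a fraction $n^{-\kappa}$ of $C_g$ has $I(\pi(c))>n^\beta$. Average over $g\sim\nu$. \qed

The same exponent bounds all mistakes, including those made at ties.

\begin{theorem}\label{mistakes}
Let $0<\alpha\le3/2$ and $\beta>\Psi(\alpha)$, and suppose $\sum_{g\le n^\alpha}\nu_n(g)\to1$. With $\mu_n$-probability tending to 1, the voting MIP makes at most $n^\beta$ mistakes. In particular, the bound is $n^{0.893}$ for every $\nu$-stable family, and $n^{0.993}$ when $\alpha=9/8$.
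\end{theorem}

Proof: Apply theorem \ref{errors} with an exponent $\beta'\in(\Psi(\alpha),\beta)$. By \eqref{vote} there are $O(n^{\beta'}\lg n)$ mistakes, which is below $n^\beta$ for large $n$. A $\nu$-stable family satisfies the hypothesis with $\alpha=1$, and the numerical values follow from \eqref{psi}. \qed

Theorem \ref{mistakes} also holds for the Bayesian predictor, which names the more likely next bit under $\mu$. It makes at most $\lg(1/\mu(x))$ mistakes, and the strings in $L_s$ with $\mu(x)<1/(n|L_s|)$ have total mass at most $1/n$. Now take $s=\lfloor n^{\beta'}\rfloor$ and use \eqref{count}.

\subsection{Unsettled ties}\label{Ties}

We now count every tie as a failure. The bound of \cite{WS} on the number of ties is $|L_{I(x)}|$. To improve it, we use one gate elimination step.

\begin{lemma}\label{eliminate}
Suppose an input $y$ is the output of a circuit or feeds one of its gates. If setting $y=0$ leaves a nonconstant function, then that function has a circuit with fewer gates.
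\end{lemma}

Proof: Mark $y$ with 0 and process the gates in topological order. A gate with a predecessor marked 0 is marked 1. A gate with both predecessors marked 1 is marked 0. A gate with one predecessor marked 1 and the other unmarked is rewired to read the unmarked one twice. The output stays unmarked, because its function is nonconstant. So $y$ is not the output, and it feeds some gate, which is marked. Delete the marked gates. \qed

\begin{theorem}\label{ties}
(a) For every $x\in\mathbb B^n$, the total number of errors and ties is at most $2^{I(x)+1}+\lg^4n$.

(b) For every $3\le d\le\lg n-2$, some $x\in\mathbb B^n$ has $I(x)=2d$ and at least $2^d-d-2$ ties.
\end{theorem}

Proof of (a): A circuit with $s$ gates depends on at most $s+1$ inputs. Indeed, the vertices leading to its output form a connected graph with at most two edges per gate.

Suppose first that $x_{<k}$ contains both bits, and that $k$ has a 1 in a digit $y$ on which $x$ does not depend. Take a smallest circuit for $x_{<k}$. Clearing $y$ never increases an index and never changes the bit of $x$. So after setting $y=0$, the circuit still agrees with $x_{<k}$. By lemma \ref{eliminate} and minimality, it does not use $y$. Its value at $k$ therefore equals its value at the smaller index obtained by clearing $y$, which is $x_k$. Thus an error or tie after a nonconstant prefix requires all ones of $k$ to lie in digits on which $x$ depends. There are at most $2^{I(x)+1}$ such indices.

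Now suppose every bit of $x_{<k}$ equals $a$. Each constant function has a circuit with at most 3 gates, so a smallest circuit for $x_{<k}$ depends on at most 4 inputs. If $k$ has at least five ones, we can clear one that the circuit ignores, so its value at $k$ is $a$. Then $\MIP(x_{<k})=\{a\}$, which is an error for at most one such $k$. Constant and empty prefixes thus contribute at most $1+\sum_{i\le4}\binom mi\le m^4$ indices. \qed

Proof of (b): We first show that the conjunction of $d$ inputs needs $2d-2$ gates. Evaluate a circuit for it with all inputs equal to 1, and mark the output. For each marked gate of value 1, mark one predecessor of value 0. For each marked gate of value 0, mark both predecessors. The marked inputs force the output to be 1, so they include all $d$ inputs of the conjunction. Let $G_0$ and $G_1$ count the marked gates of values 0 and 1. Every marked vertex except the output was marked by a gate of the opposite value. Hence $G_0\le G_1$ and $G_1+d-1\le2G_0$, which give $G_0+G_1\ge2d-2$.

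In the other direction, the negated conjunction of $i\ge2$ signals can be computed with $2i-3$ gates. We write $\NAND$ for it with any number of arguments.

Call the lowest $d+2$ digits $y_0,\dots,y_{d+1}$, from most to least significant. Let
\[
x=(\neg y_0\wedge y_{d+1})\vee(y_1\wedge\dots\wedge y_d)
=\NAND\big(\NAND(\neg y_0,y_{d+1}),\ \NAND(y_1,\dots,y_d)\big).
\]
This circuit has $2d$ gates. For $S\subseteq\{1,\dots,d\}$ with $1\le|S|\le d-2$, let $k$ be the index whose ones are $y_0$ and the $y_i$ with $i\in S$. There are $2^d-d-2$ such indices, and we claim each is a tie.

Take any circuit that agrees with $x_{<k}$, and set all digits above $y_0$ to 0. By lemma \ref{eliminate} this requires no extra gates. The prefix includes the indices $1$ and $2^{d+1}+1$, where $x$ is 1 and 0 respectively, so the circuit depends on $y_0$. Setting $y_0=0$ removes a gate and leaves $y_{d+1}\vee(y_1\wedge\dots\wedge y_d)$. Setting $y_{d+1}=0$ removes another and leaves the conjunction. Hence $I(x_{<k})=I(x)=2d$.

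In the circuit for $x$, replace $\NAND(y_1,\dots,y_d)$ by
\[
\NAND\big(h,(y_i)_{i\in S}\big),\qquad
h=\NAND\Big(\neg y_0,\ \NAND\big((y_i)_{i\in\{1,\dots,d\}\setminus S}\big)\Big),
\]
reusing the gate $\neg y_0$. The replacement has $(2|S|-1)+(2(d-|S|)-2)=2d-3$ gates, so the size is still $2d$. When $y_0=0$, the function is unchanged. When $y_0=1$, the new function is $\bigwedge_{i\in S}y_i$. Both it and $x$ vanish on all indices below $k$ with $y_0=1$. At $k$ the new function is 1, while $x_k=0$. So two smallest circuits for $x_{<k}$ disagree at $k$. \qed

By (a), errors and ties together number $o(n)$ with probability tending to 1 whenever $\sum_{g\le g_n}\nu_n(g)\to1$ and $\lg n-g_n\to\infty$. This extends theorem 3 of \cite{WS} with no rule for ties. By (b), a string of complexity $2\lg n-4$ can have $n/4-\lg n$ ties.

\section{Conclusion}

A circuit of size $n^\alpha$ drawn from the circuit prior is typically larger, by a power of $n$, than the smallest circuit for its truth table. This improves the error bound of \cite{WS} by a power. It also gives almost perfect prediction well past $n/\lg n$ gates, where guarantees for every circuit are impossible. Ties behave differently from errors: in the worst case, they first fill a constant fraction of the string at a complexity between $\lg n-O(1)$ and $2\lg n$.

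\section{Future Work}

We have no lower bound that matches $\Psi$. Our pruning always consults the earlier predecessor first, and a better choice might lower the exponent. It would be interesting to find the largest size at which the prior remains predictable.

It also remains open whether ties alone number $o(n)$ under every $\nu$-stable family of circuit priors. By theorem \ref{ties}(b), a proof would have to use more about the sampled string than an upper bound on its complexity.

\section{Appendix}

\subsection{Labelled circuits and $C_g$}\label{Labels}

Proof of lemma \ref{transfer}: Let $h!\,\ell_h$ be the number of labelled circuits of size $h$. Clearly $|C_g|\ge\ell_g$. A new gate named $h+1$ can be attached in $(m+h)(m+h+1)/2$ ways while keeping the output. So $\ell_{h+1}\ge\ell_h(m+h)/2$, and
\begin{equation}\label{growth}
\ell_h/\ell_g\le\big(2/(m+h)\big)^{g-h}\qquad(h\le g).
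\end{equation}
By Burnside's lemma, the number of $c\in C_g$ with $\pi(c)\in E$ is the average, over permutations $\tau$ of the gate names, of the number of $\tau$-invariant labelled circuits with truth table in $E$. Let $\tau$ have $h$ cycles, of which $c_i$ have length $i$ for each $i\ge2$. Put $s=\sum_{i\ge2}c_i$, so that $g-h-s=\sum_{i\ge2}(i-2)c_i$. We extend $\tau$ to fix the inputs.

In an invariant circuit, the gates in one cycle have the same depth and compute the same function. Contract each cycle, and name the contracted gates in order of their least members. This gives an acyclic labelled circuit of size $h$ with the same truth table.

We bound the number of invariant circuits with a given contraction. The output is fixed by $\tau$, so it is determined. For a cycle of length $i$, it suffices to choose the predecessors of one member. They lie in prescribed cycles, and their unordered pair is invariant under $\tau^i$. If both prescribed cycles have lengths dividing $i$, there are at most $i^2$ choices. Otherwise $\tau^i$ must exchange the two predecessors. They then lie in one cycle of length dividing $2i$, and there are at most $i$ choices. So there are at most $\prod_i i^{2c_i}$ such circuits.

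The number of permutations of this cycle type is $g!/\big((h-s)!\prod_i i^{c_i}c_i!\big)$. After division by $|C_g|$, their contribution to the average is at most
\[
P_h(\pi(c)\in E)\,\frac{h!}{(h-s)!}\,\frac{\ell_h}{\ell_g}\prod_{i\ge2}\frac{i^{c_i}}{c_i!}
\le P_h(\pi(c)\in E)\prod_{i\ge2}\frac{(i\,2^{3-i})^{c_i}}{c_i!}.
\]
Here we used $h^s\ell_h/\ell_g\le2^s\,2^{-(g-h-s)}$, which follows from \eqref{growth} and $m\ge4$. The sum of the last product over all sequences $(c_i)$ is $\exp\big(\sum_{i\ge2}i\,2^{3-i}\big)=e^{12}$. \qed

\subsection{Comparison with the Poisson process}\label{Comparison}

Proof of lemma \ref{poisson}: The two probabilities of a given list are
\[
\frac1W\prod_u\frac1{a_u!}\qquad\text{and}\qquad e^{-(m+g-1)}\prod_u\frac1{a_u!}\prod_j\frac1{t_j},
\qquad\text{where } W=\sum_{(t_j)}\frac{\prod_jt_j}{\prod_ua_u!}.
\]
The sum runs over nondecreasing sequences with $1\le t_j<j$. The ratio of the two probabilities is at most $e^{m+g}(m+g)!/W$, so we need a lower bound on $W$.

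Let $w=\lceil\sqrt g\rceil$. Divide the gate positions into a first block of length $w_0\in[w,2w)$, followed by $s\le w$ blocks of length $w$. On the first block, put $t_j=1$. On each later block, allow any nondecreasing sequence with values in the $w$ positions just before that block. These ranges are disjoint and increasing, and exclude position 1, so every such choice is a term of $W$.

Each choice satisfies $t_j\ge\max(1,j-m-2w)$, and therefore
\[
\prod_jt_j\ge\big(\max(0,g-2w)\big)!\ge\frac{(m+g)!}{(m+g)^{m+2w}} .
\]
On a later block, the multinomial theorem shows that the sum of $\prod_u1/a_u!$ over all choices is $w^w/w!\ge e^w/(ew)$. The first block contributes $1/w_0!$. Since $sw=g-w_0$, the ratio is at most
\[
e^{m+w_0}(m+g)^{m+2w}\,w_0!\,(ew)^s=\exp\big(O((m+\sqrt g)\ln(m+g))\big).
\]
\qed

\subsection{Glossary of Terms}

$C_g$ := circuits with $g$ gates on $m=\lg n$ inputs, up to isomorphism.

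$I$, $L_s$ := index complexity, and the strings of index complexity at most $s$.

$\mu$, $\nu$ := the circuit prior and its distribution of sizes.

$r_j$, $t_j$ := the earlier and later predecessor of gate $j$ in a sorted circuit.

$X_u$, $q_u$ := the value of vertex $u$, and the fraction of ones among the first $u$ vertices, on a given index.

$b$, $R$ := the last low position, and the high gates kept by pruning.

$\varphi$, $\sigma$, $\Psi$ := the golden ratio, its reciprocal, and the exponent in theorem \ref{errors}.

\end{document}
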